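# Losing traction and regaining it: on the pivot count of the simplex method in probability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fábián (2020) explained the efficiency of an inner approximation scheme for probability maximization by likening it to the simplex method on a linear program with infinitely many columns. We count the pivots of such a simplex method, in a formulation with $n+1$ rows, when each entering column has at least a fixed fraction of the best reduced cost. The dimension $n$ is fixed, the objective is smooth and strongly convex, and the optimum is assumed to be nondegenerate. If the test points stay bounded, accuracy $\varepsilon$ is reached in $O(\log^n(1/\varepsilon))$ pivots. If each test point receives a random perturbation of relative size $\sigma\ge\varepsilon$, the expected number is $O(\log(1/\varepsilon)\log^{n-1}(1/\sigma))$, without any boundedness assumption. For every fraction below 1, both bounds are attained by suitable runs whenever the objective is $C^3$ and the optimum is a vertex. With exact pricing and no noise, convergence can be arbitrarily slow even for the objective $\|z\|^2$ in the plane.

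**Keywords** Convex optimization · Probabilistic problems · Simplex method · Exchange methods · Smoothed analysis

## 1 Introduction

Let $F$ be the distribution function of a nondegenerate centered normal distribution on $\mathbb R^n$, and let $\mathcal C\subset\mathbb R^n$ be a nonempty polytope. With a regularization parameter $\rho>0$, the maximization of $F$ over $\mathcal C$ takes the form

$$\min\ \phi(z)\quad\text{subject to}\quad z\in\mathcal C,\tag{1}$$

where $\phi(z)=-\log F(z)+\frac\rho2\|z\|^2$.

Fábián et al. (2018) approach probability maximization by column generation. A linear master problem interpolates the objective between test points, and new test points are found by line searches. Fábián (2020) proved convergence, and showed that one line search yields a column with at least a fixed fraction $\theta$ of the best reduced cost. In Sect. 8 of that paper he compared the scheme with the simplex method on a linear program that has a column for every possible test point. By analogy with average-case results, he suggested that on the order of $1/\varepsilon$ iterations may be expected for accuracy $\varepsilon$.

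We ask how many pivots the simplex method really needs on such a program. Unlike the column generation scheme, it makes just one pivot per test point and remembers only its basis. For a fixed instance with a nondegenerate optimum, in the formulation of Sect. 2, the answers are as follows.

- If the best reduced cost never grows by more than a factor $J$ in one pivot, then $O(\log(J/\varepsilon)\log^{n-1}J)$ pivots suffice. With bounded test points this gives $O(\log^n(1/\varepsilon))$.
- If the test points are perturbed at random, with relative size $\sigma\ge\varepsilon$, then the expected count is $O(\log(1/\varepsilon)\log^{n-1}(1/\sigma))$.
- If $\theta<1$, $\phi$ is $C^3$ and the optimum is a vertex of $\mathcal C$, then these orders are attained (the first for $J\le1/\varepsilon$).
- For $\phi(z)=\|z\|^2$ in the plane, the line search finds the best column. Even so, the count can be of order $\log^2(1/\varepsilon)$ with bounded test points, and without boundedness there is no rate at all.

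Thus a well-conditioned objective does not by itself give the simplex method a linear rate. The obstacle is the repeated occurrence of nearly singular bases, and any fixed level of noise removes it.

### 1.1 The broader context: exchange methods and pivot counts

Column generation for convex problems goes back to Dantzig (1963). Its dual form is the cutting-plane method of Cheney and Goldstein (1959) and Kelley (1960). Topkis (1970) and Murphy (1973) gave conditions under which old cuts or columns may be discarded. Convergence of exchange algorithms without a Haar-type condition was studied by Carasso (1973) and Laurent and Carasso (1978). Singling out the columns that stay in the basis, as we do in Sect. 4, is a familiar device in this area.

Linear rates are known for modified methods. Dempster and Merkovsky (1995) gave a geometrically convergent cutting-plane variant. Zhou et al. (2018) proved a linear rate with $n+1$ stored cuts, but their master problem contains the strongly convex term exactly, so it is not a linear program. We know of no published rate for the plain simplex method in the present setting.

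The bound of Kitahara and Mizuno (2013) for the best-reduced-cost rule depends on the number of columns and on the smallest positive basic variable, so it gives no information here. Our noise model is in the spirit of Spielman and Teng (2004), although we perturb the entering columns and leave the problem unchanged.

Two further ideas are borrowed. For a quadratic objective a pivot inserts a circumcenter, as in Delaunay refinement, where Chew (1997) and Li and Teng (2001) avoid flat simplices by choosing a random point near the circumcenter. Our lower bound lets a run in dimension $n$ imitate a run in dimension $n-1$ slowly. This is the general plan of Klee and Minty (1972) and Amenta and Ziegler (1999).

### 1.2 Overview of the paper

Section 2 describes the linear program and the method, and Sect. 3 collects estimates on reduced costs. In Sect. 4 we show that replacing basic columns forces progress. The deterministic bound is derived in Sect. 5 and the bound under noise in Sect. 6. Slow runs are presented in Sect. 7, with one geometric construction deferred to the Appendix. Section 8 discusses the scope of the results.

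## 2 Problem and model formulation

We consider (1) for any objective that satisfies the following two assumptions. They are in force throughout.

**Assumption 1** The function $\phi$ is twice continuously differentiable, and $\alpha I\preceq\nabla^2\phi(z)\preceq\omega I$ on $\mathbb R^n$, where $0<\alpha\le\omega$.

The regularized probabilistic objective qualifies. Logconcavity of $F$ gives $\alpha=\rho$. If $\Sigma$ is the covariance matrix, then $F(z)\exp(z^T\Sigma^{-1}z/2)$ is a Laplace transform of a positive measure, hence logconvex. So we may take $\omega=\rho+\|\Sigma^{-1}\|$.

Let $z^*$ be the optimal solution and $u^*=\nabla\phi(z^*)$. Let $Q$ be the face of $\mathcal C$ on which $u^{*T}z$ is minimal. By optimality, $z^*\in Q$.

**Assumption 2** (*Nondegenerate optimum*) Every set of vertices of $Q$ whose convex hull contains $z^*$ has the same affine hull as $Q$.

In particular, $z^*$ lies in the relative interior of $Q$. If $Q$ is a simplex, nothing more is required. If $z^*$ is a vertex of $\mathcal C$, the assumption says that $Q=\{z^*\}$.

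A *column* is a pair $a=(z_a,z'_a)$ consisting of a test point $z_a\in\mathbb R^n$ and a vertex $z'_a$ of $\mathcal C$. Put $g_a=z_a-z'_a$. Our linear program, in finitely supported weights, is

$$\min\ \sum_a\lambda_a\phi(z_a)\quad\text{subject to}\quad\sum_a\lambda_a=1,\quad\sum_a\lambda_ag_a=0,\quad\lambda\ge0.\tag{2}$$

For feasible weights, the point $\sum\lambda_az_a$ lies in $\mathcal C$, and its $\phi$-value is at most the objective value in (2). The optimum of (2) is $\phi(z^*)$.

The columns of (2) correspond to the cuts in Sect. 6.2 of Fábián (2020), each of which combines a test point with a cut for the polyhedral part. His master problem (17) instead keeps the constraints of $\mathcal C$ as separate rows. The two formulations coincide when $\mathcal C$ is a point.

### 2.1 The simplex method

A feasible basis $B_k$ consists of $n+1$ columns whose vectors $g_a$ span an $n$-dimensional simplex containing $0$. Its dual solution $(\vartheta_k,u_k)$ is determined by requiring the reduced cost

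$$\varrho_k(a)=\vartheta_k+u_k^Tg_a-\phi(z_a)$$

to vanish on $B_k$. The number $\vartheta_k$ is the objective value of the basis. We write

$$\gamma_k=\vartheta_k-\phi(z^*),\qquad M_k=\max_a\varrho_k(a).$$

The method stops if $M_k=0$. Otherwise pivot $k$ brings in a column $a_k$ with

$$r_k:=\varrho_k(a_k)\ge\theta M_k,\tag{3}$$

where $\theta\in(0,1]$ is fixed. The leaving column is found by the ratio test, with ties broken lexicographically (Dantzig et al. 1955). We call the resulting sequence of bases a *run*, and let $N(\varepsilon)$ be the least $k$ with $\gamma_k\le\varepsilon$.

The lexicographic rule amounts to an infinitesimal perturbation of the right-hand side. Hence the simplices of any finite part of a run have a common interior point. This is all we use about the rule.

A column that leaves and later returns is regarded as a new one. Thus $B_p\cap B_q$ consists of the columns that are basic throughout $[p,q]$.

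The next observation is inequality (54) of Fábián (2020), with the same argument.

**Observation 3** *Let $z'$ be a vertex minimizing $u_k^Tz'$, and let $\bar z=\sum\lambda_az_a$ with the weights of $B_k$. Obtain $z$ from $\bar z$ by one steepest descent step with exact line search on $\phi(z)-u_k^Tz$. Then $(z,z')$ satisfies (3) with $\theta=\alpha/\omega$.*

*Proof* We have $\varrho_k(\bar z,z')=[\vartheta_k-\phi(\bar z)]+u_k^T(\bar z-z')\ge0$. The step multiplies $M_k-\varrho_k(\cdot,z')$ by at most $1-\alpha/\omega$ (Luenberger and Ye 2008, Sect. 8.6). □

From now on logarithms are to base 2, and $0<\varepsilon\le1/2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $n$, $\phi$, $\mathcal C$, $\theta$ and an upper bound on $M_0$. Their values may change from line to line.

## 3 Bounds on reduced costs

We measure columns and dual vectors from the optimum, by

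$$s(a)=\phi(z_a)-\phi(z^*)-u^{*T}g_a,\qquad e(w)=\max_a\{w^Tg_a-s(a)\}.$$

With $w_k=u_k-u^*$, and with the weights $\lambda_a$ of $B_k$, we have

$$\varrho_k(a)=\gamma_k+w_k^Tg_a-s(a),\qquad M_k=\gamma_k+e(w_k),\qquad\gamma_k=\sum_{a\in B_k}\lambda_as(a).\tag{4}$$

Let $\Pi$ be the orthogonal projection onto the linear space parallel to $Q$. The sign $\asymp$ means equality up to constant factors.

**Observation 4** *We have*

$$s(a)\asymp\|z_a-z^*\|^2+\mathbf 1[z'_a\notin Q],\qquad e(w)\asymp\|w\|^2+\|\Pi w\|.\tag{5}$$

*In particular $0\le\gamma_k\le M_k$. Moreover, there is a constant $K\ge2$ such that*

$$|\varrho_k(a)|\le K\,(M_k+s(a))\quad\text{for every column }a,\tag{6}$$

$$s(a)\le KM_k\quad\text{whenever }\varrho_k(a)\ge0.\tag{7}$$

*Proof* Write

$$s(a)=\big[\phi(z_a)-\phi(z^*)-u^{*T}(z_a-z^*)\big]+u^{*T}(z'_a-z^*).$$

The bracket is $\asymp\|z_a-z^*\|^2$. The last term vanishes on $Q$ and is positive at the finitely many other vertices. This proves the first relation.

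The maximum defining $e(w)$ splits in the same way. The part belonging to $z_a$ lies between $\|w\|^2/(2\omega)$ and $\|w\|^2/(2\alpha)$. The other part is

$$\max_{z'}\{w^T(z^*-z')-u^{*T}(z'-z^*)\}.$$

The maximum over the vertices of $Q$ is $\asymp\|\Pi w\|$, since $z^*$ is in the relative interior of $Q$. Any other vertex contributes at most $C\|w\|-c$, which is bounded by a constant multiple of $\|w\|^2$. This proves (5).

By (5) we can choose $K\ge2$ with $e(\pm2w)\le Ke(w)$ for all $w$. From $\pm2w^Tg_a\le s(a)+e(\pm2w)$ we get

$$|w^Tg_a|\le\tfrac12s(a)+\tfrac K2e(w).$$

Substituting this in (4) gives (6) and (7). □

## 4 On the renewal of the basis

A single pivot may achieve almost nothing. We show, however, that new columns cannot acquire much weight unless the objective decreases. No lower bound on pivot elements is needed.

Let $y$ be a point common to the simplices of the part of the run under consideration, and put $V_k=\vartheta_k+u_k^Ty$. If $\lambda_a$ are the barycentric coordinates of $y$ in $B_q$, then for any $j$,

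$$V_j-V_q=\sum_{a\in B_q}\lambda_a\varrho_j(a).\tag{8}$$

Taking $q=j+1$ shows that $V_k$ is nonincreasing. It is strictly decreasing if $y$ is a common interior point.

**Lemma 5** *Let $p<q$, and let $I=\{j\in[p,q):a_j\in B_q\}$. For $j\in I$, let $\lambda_j$ be the barycentric coordinate of $y$ belonging to $a_j$ in $B_q$, and let $m_j=\min_{j\le t\le q}M_t$. Then $s(a_j)\le Km_j$, and*

$$\sum_{j\in I}\lambda_jm_j\le H\,(V_p-V_q),\qquad\text{where}\quad H=\Big(1+\frac{K(K+1)}\theta\Big)^{n+1}.\tag{9}$$

*Proof* The column $a_j$ has nonnegative reduced cost at all times in $[j,q]$. Hence the first statement follows from (7).

Fix $j\in I$. The columns of $B_q$ that are older than $a_j$ belong to $B_j$, so $\varrho_j$ vanishes on them. By (3), (8) and (6),

$$\theta\lambda_jM_j\le V_p-V_q+K\sum_{l\in I,\ l>j}\lambda_l\,(M_j+s(a_l)).$$

Multiply by $m_j/M_j\le1$, and use $m_j\le m_l$ and $s(a_l)\le Km_l$. With $\Gamma=K(K+1)/\theta$ we obtain

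$$\lambda_jm_j\le\frac{V_p-V_q}\theta+\Gamma\sum_{l\in I,\ l>j}\lambda_lm_l.$$

Apply this from the youngest column to the oldest. As $|I|\le n+1$, the sum in (9) is at most $(V_p-V_q)(1+\Gamma)^{n+1}/(\theta\Gamma)$. Finally, $\theta\Gamma\ge1$. □

It follows that renewing the whole basis closes a fixed fraction of the gap. Near the optimum, one column may even be spared. We need this refinement to get the exact exponent.

**Corollary 6** *There are constants $\gamma^\circ,c>0$ such that $\gamma_q\le(1-c)\gamma_p$ holds for $p<q$ in each of the following cases:*

1. *$B_p\cap B_q=\emptyset$;*
2. *$|B_p\cap B_q|=1$ and $\gamma_p\le\gamma^\circ$.*

*Proof* Apply Lemma 5 with $y=0$, and put $\Lambda=\sum_I\lambda_j$ and $S=\sum_I\lambda_js(a_j)$. Since $m_j\ge\gamma_q$, we have

$$\Lambda\gamma_q+S\le(K+1)H\,(\gamma_p-\gamma_q).$$

So it suffices to show that $\Lambda\ge c$ or $\gamma_q\le CS$.

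We may assume $\Lambda<1/2$. Then we are in case 2, and the surviving column $a$ has weight above $1/2$. By (4), $s(a)\le2\gamma^\circ$. For small $\gamma^\circ$, (5) shows that $z'_a\in Q$ and that $z_a$ is close to $z^*$. Feasibility and the Cauchy–Schwarz inequality give

$$\|g_a\|^2\le4\Lambda\sum_{j\in I}\lambda_j\|g_{a_j}\|^2.\tag{10}$$

Suppose that $Q=\{z^*\}$. Then $s(a)\le C\|g_a\|^2$ and $\|g_{a_j}\|^2\le Cs(a_j)$. Hence (10) yields $\gamma_q\le S+s(a)\le CS$.

Otherwise $z^*$ is not a vertex, so $\|g_a\|\ge c$. Since $\|g_{a_j}\|^2\le C(1+s(a_j))$ and $S\le\gamma^\circ$, (10) yields $\Lambda\ge c$. □

The sequence $M_k$ need not be monotone. The next lemma shows that its upward jumps cannot pile up.

**Lemma 7** *Let $J\ge1$, and suppose that $M_{k+1}\le JM_k$ for $p\le k<q$. Then $M_q\le H(HJ)^{n+1}M_p$.*

*Proof* Take $y$ to be a common interior point. For any $p'\in[p,q)$, apply Lemma 5 to $[p',q]$. By (8), $V_{p'}-V_q\le M_{p'}\sum_I\lambda_j$. So (9) shows that some column $a_j\in B_q$ with $j\ge p'$ has $m_j\le HM_{p'}$.

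Start with $p_0=p$. As long as $M_q>HM_{p_i}$, let $t$ be the last index in $[p_i,q]$ with $M_t\le HM_{p_i}$, and put $p_{i+1}=t+1\le q$. Then $M_{p_{i+1}}\le JHM_{p_i}$. By the first paragraph, $B_q$ contains a column $a_j$ with $p_i\le j<p_{i+1}$.

As $B_q$ has $n+1$ columns, this step is made at most $n+1$ times. □

**Lemma 8** *Let $L\ge1$ be an integer and $Y>0$. Suppose that $Y\le M_k<2^LY$ for $p\le k\le q$, and that $|B_p\cap B_q|\ge n+1-d$, where $0\le d\le n+1$. Then*

$$q-p+1\le\big((4K^2H+3)L\big)^d.$$

*Proof* We use induction on $d$. If $d=0$, then $p=q$. Let $d\ge1$ and $P=B_p\cap B_q$. We may assume $|P|=n+1-d$.

Put $p_0=p$, and let $p_{i+1}$ be the first $t\in(p_i,q]$ with $B_{p_i}\cap B_t=P$, as long as one exists. Let $p_E$ be the last index so defined. We call the intervals $[p_i,p_{i+1}]$ *epochs*. The induction hypothesis applies to each interval $[p_i,p_{i+1}-1]$ and to $[p_E,q]$. It is therefore enough to prove $E\le(4K^2H+2)L$.

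Sort the epochs into $L$ classes, according to the interval $[Y',2Y')$, with $Y'=Y,2Y,\dots$, that contains the minimum of $M_k$ over the epoch. Suppose a class has $\nu\ge3$ members. Choose an index $j$ in its first epoch and an index $j'$ in its last, with $M_j,M_{j'}<2Y'$. With $y$ a common interior point, we have $V_j>V_{j'}$.

Let $[p_i,p_{i+1}]$ be any epoch of the class, and use the notation of Lemma 5 for it. Both $\varrho_j$ and $\varrho_{j'}$ vanish on $P$, and $m_l\ge Y'$ for $l\in I$. By (8), (6) and Lemma 5,

$$V_j-V_{j'}=\sum_{l\in I}\lambda_l\big(\varrho_j(a_l)-\varrho_{j'}(a_l)\big)\le K\sum_{l\in I}\lambda_l\,(4Y'+2Km_l)\le4K^2H\,(V_{p_i}-V_{p_{i+1}}).$$

Sum this over the $\nu-2$ middle epochs of the class. They lie between $j$ and $j'$, so

$$(\nu-2)(V_j-V_{j'})\le4K^2H\,(V_j-V_{j'}).$$

Hence $\nu\le4K^2H+2$. □

## 5 Counting the pivots

We divide the indices $k<N(\varepsilon)$ into *phases*. The first phase starts at $0$. If a phase starts at $p$, the next one starts at the first $k>p$ with $M_k<M_p/2$. Since $M_k\ge\gamma_k>\varepsilon$, there are at most $C\log(1/\varepsilon)$ phases.

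An interval $[p,q]$ will be called *$J$-tame* if $M_{k+1}\le JM_k$ for $p\le k<q$.

**Lemma 9** *For every run and every $J\ge2$, the following hold.*

1. *A $J$-tame initial part of a phase has at most $(C\log J)^{n+1}$ indices.*
2. *The $J$-tame phases together have at most $C\log(J/\varepsilon)\log^{n-1}J$ indices.*

*Proof* Consider a $J$-tame initial part of a phase starting at $p$. By Lemma 7, it satisfies $M_p/2\le M_k\le H(HJ)^{n+1}M_p$. So Lemma 8 applies to all its subintervals, with $L\le C\log J$. Taking $d=n+1$ proves statement 1.

Cut each $J$-tame phase into consecutive blocks. A block starting at $p'$ ends just before the first index $q$ of the phase for which $(p',q)$ falls under Corollary 6. If there is no such index, it ends with the phase. Every block except the last of its phase multiplies the gap by at most $1-c$.

Blocks with $\gamma_{p'}>\gamma^\circ$ lie in phases that start with $M_p>\gamma^\circ$, and there are at most $C$ such phases. Hence there are at most $C$ such blocks. Each keeps at least one column throughout, so it has at most $(C\log J)^n$ indices.

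The other blocks number at most $C\log(1/\varepsilon)$. Each keeps at least two columns throughout, so it has at most $(C\log J)^{n-1}$ indices. Adding up gives statement 2. □

If all phases are tame, we obtain the deterministic bound.

**Theorem 10** *Let Assumptions 1 and 2 hold, and let $J\ge2$. If a run satisfies $M_{k+1}\le JM_k$ for $k<N(\varepsilon)$, then*

$$N(\varepsilon)\le C\log(J/\varepsilon)\,\log^{n-1}J.$$

**Corollary 11** *If all test points of a run, including the initial ones, lie in a given bounded set, then $N(\varepsilon)\le C\log^n(1/\varepsilon)$. Here $C$ also depends on that set.*

*Proof* By (3), (4) and (5),

$$\theta M_k\le\gamma_0+C\|w_k\|\le C+C\sqrt{M_k}.$$

So $M_k$ is bounded. As $M_k>\varepsilon$ for $k<N(\varepsilon)$, Theorem 10 applies with $J=C/\varepsilon$. □

## 6 The effect of noise

A large jump of $M_k$ requires a nearly singular basis. To make this precise, let $h_k$ be the distance of $g_{a_k}$ from the affine hull of the $n$ vectors retained in pivot $k$.

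**Lemma 12** *We have $M_{k+1}\le C\,(M_k+M_k^2/h_k^2)$.*

*Proof* Let $W=u_{k+1}-u_k$. The difference

$$\varrho_{k+1}(a)-\varrho_k(a)=\vartheta_{k+1}-\vartheta_k+W^Tg_a$$

vanishes on the retained columns and equals $-r_k$ at $a_k$. Therefore $\|W\|=r_k/h_k\le M_k/h_k$. Since $0\le\vartheta_k-\vartheta_{k+1}\le\gamma_k$, we also have $|W^Tg_a|\le2M_k$ for $a\in B_{k+1}$.

By (4) and (5), it remains to show that $\|\Pi W\|\le C(M_k+\|W\|^2)$. This is clear if $M_k$ exceeds a fixed positive constant, so let $M_k$ be small.

By (7) and (5), every $a\in B_{k+1}$ then has $z'_a\in Q$ and $\|z_a-z^*\|\le C\sqrt{M_k}$. By feasibility, the convex hull of these vertices $z'_a$ comes within $C\sqrt{M_k}$ of $z^*$. There are only finitely many sets of vertices, so this hull contains $z^*$. By Assumption 2, the vectors $z^*-z'_a$ span the range of $\Pi$. Hence

$$\|\Pi W\|\le C\max_{a\in B_{k+1}}|W^T(z^*-z'_a)|\le C\big(M_k+\|W\|\sqrt{M_k}\big),$$

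which gives the claim. □

Fix a noise level $\sigma\in(0,1/2]$. A *$\sigma$-perturbed run* proceeds as follows. At pivot $k$, a column $(z^\circ,z')$ with reduced cost $r^\circ\ge\theta M_k$ is proposed. It may come from Observation 3 or from any other measurable rule depending on the past. The column that enters is $(z,z')$, where $z$ is drawn uniformly from the ball about $z^\circ$ of radius

$$\xi_k=\frac\sigma4\sqrt{\theta r^\circ/\omega}.$$

The gradient of $\phi(z)-u_k^Tz$ at $z^\circ$ has norm at most $\sqrt{2\omega M_k}$. So the perturbation lowers the reduced cost by at most $\xi_k\sqrt{2\omega M_k}+\omega\xi_k^2/2\le r^\circ/2$. A perturbed run is therefore a run with $\theta/2$ in place of $\theta$.

**Theorem 13** *Under Assumptions 1 and 2, every $\sigma$-perturbed run satisfies*

$$\mathbb E\,N(\varepsilon)\le C\log\frac1{\sigma\varepsilon}\,\log^{n-1}\frac1\sigma.$$

*Proof* The $n+1$ facet hyperplanes of the current simplex are known before $z$ is drawn. Hence, given the past, $h_k\le h$ has probability at most $Ch/\xi_k$. Since $\xi_k\ge c\sigma\sqrt{M_k}$, Lemma 12 gives

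$$\mathbb P(M_{k+1}>JM_k\mid\text{past})\le\frac C{\sigma\sqrt J}\qquad(J\ge2).$$

The start of a phase is a stopping time. By statement 1 of Lemma 9, the first jump by a factor above $J$ in a phase can only occur within its first $(C\log J)^{n+1}$ pivots. Put $J_0=\sigma^{-8}$. For $J\ge J_0$, a given phase thus fails to be $J$-tame with probability at most $CJ^{-3/8}\log^{n+1}J$. In particular, it is almost surely $J$-tame for some $J$.

By statement 1 again, the expected length of a given phase, counted only when it is not $J_0$-tame, is at most

$$\sum_{i\ge0}C\,(2^iJ_0)^{-3/8}\log^{2n+2}(2^{i+1}J_0)\le C.$$

These phases therefore contribute at most $C\log(1/\varepsilon)$ in expectation. The $J_0$-tame phases are covered by statement 2 of Lemma 9. □

## 7 Slow runs

For $\phi(z)=\|z\|^2$ and $\mathcal C=\{0\}$, the method has a geometric description. A basis is a simplex containing the origin. If its circumcenter is $c_k$ and its circumradius is $R_k$, then

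$$\varrho_k(z)=R_k^2-\|z-c_k\|^2,\qquad M_k=R_k^2.\tag{11}$$

The line search of Observation 3 returns $c_k$.

### 7.1 Exact pricing in the plane

**Theorem 14** *Let $n=2$, $\phi(z)=\|z\|^2$, $\mathcal C=\{0\}$ and $\theta=1$.*

1. *There is a run with bounded test points and $\gamma_k\ge2^{-C\sqrt k}$ for all $k\ge1$.*
2. *For every sequence $\varepsilon_k\to0$, there is a run with $\gamma_k\ge\varepsilon_k$ for all large $k$.*

The proof uses the fact that the apex angle of an acute isosceles triangle doubles when the apex is replaced by the circumcenter. We arrange for this angle to come very close to a right angle again and again.

*Proof of Theorem 14* Given integers $2\le t_0<t_1<\cdots$, put

$$\beta_j=\frac\pi2\sum_{i\ge0}(-1)^i\,2^{-(t_j+\dots+t_{j+i})}.$$

Then $2^{t_j}\beta_j=\pi/2-\beta_{j+1}$ and $\frac\pi42^{-t_j}<\beta_j<\frac\pi22^{-t_j}$. In particular, $\beta_{j+1}<\beta_j<\pi/8$.

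Start with points $x_{-2},x_{-1}$ at distance 1. For $j\ge0$, let $\Delta_j$ be an isosceles triangle with base $[x_{j-2},x_{j-1}]$, base angle $\beta_j$ and apex $x_j$. For $j\ge1$ this base is a leg of $\Delta_{j-1}$, and we place $x_j$ on the same side of it as $x_{j-3}$. Then $x_j$ is interior to $\Delta_{j-1}$.

The base lengths satisfy $b_{j+1}=b_j/(2\cos\beta_j)$. Hence $2^{-j}\le b_j\le C2^{-j}$ and $b_{j+1}\le0.6\,b_j$. The triangles shrink to a point, which is interior to all of them because $\Delta_{j+3}\subset\operatorname{int}\Delta_j$. Translate this point to the origin. Both $0$ and $x_{i+2}$ lie in $\Delta_{i+4}$, so

$$\|x_i\|\ge\|x_i-x_{i+2}\|-\operatorname{diam}\Delta_{i+4}=b_{i+3}-b_{i+4}\ge0.4\cdot2^{-i-3}.$$

By (4), the gap of the basis $\Delta_j$ is at least $c_04^{-j}$, with an absolute constant $c_0>0$.

Now run the method from $\Delta_j$. Its circumcenter lies on the same side of $[x_{j-1},x_j]$ as $x_{j-2}$, and sees that segment under the angle $2\beta_j$. Consider the isosceles triangles on this side of $[x_{j-1},x_j]$ with apex angles

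$$2\beta_j,\quad4\beta_j,\quad\dots,\quad2^{t_j}\beta_j=\frac\pi2-\beta_{j+1},\quad\pi-2\beta_{j+1}.$$

The last one is $\Delta_{j+1}$. All the others contain it, so they have the origin in their interiors. Each apex is the circumcenter of the preceding triangle. These triangles are therefore the successive bases. Starting from $\Delta_0$, we reach $\Delta_j$ after $k_j=\sum_{i<j}(t_i+1)$ pivots.

For statement 1, take $t_j=j+2$. The test points between $\Delta_j$ and $\Delta_{j+1}$ have norm at most $Cb_j/\beta_j\le C$. Also $k_j\ge j^2/2$, and the gap is nonincreasing, which gives the bound.

For statement 2, choose $t_{j-1}$ so large that $\varepsilon_k\le c_04^{-j-1}$ for all $k\ge k_j$. Then $\gamma_k\ge\varepsilon_k$ for $k_j\le k\le k_{j+1}$ and $j\ge1$. □

### 7.2 Sharpness in every dimension

The *size* of a simplex is the largest norm of its vertices. A simplex of size $\ell$ is *$D$-regular* if it contains the ball of radius $\ell/D$ about the origin.

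A *$\tau$-sequence* is an infinite sequence of simplices with the origin in their interiors, each arising from its predecessor by the exchange of one vertex. The new vertex must lie within $\tau R$ of the predecessor's circumcenter, where $R$ is the predecessor's circumradius.

**Proposition 15** *Let $n\ge1$ and $0<\tau<1$. There are $\mu,c>0$, depending only on $n$ and $\tau$, such that for every sufficiently large $D$ there is a $\tau$-sequence of $D^\mu$-regular simplices in $\mathbb R^n$ whose sizes satisfy*

$$D^{-\mu}\,2^{-k/(c\log^{n-1}D)}\le\ell_k\le D^\mu\qquad(k\ge0).$$

The construction is given in the Appendix. On a small scale every smooth objective is nearly quadratic, so these sequences also give slow runs for the probabilistic objective.

**Theorem 16** *Let Assumptions 1 and 2 hold, let $\phi$ be $C^3$, let $z^*$ be a vertex of $\mathcal C$, and let $0<\theta<1$.*

1. *For every sufficiently large $J$, there is a run with $M_{k+1}\le JM_k$ for all $k$ and*
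$$N(\varepsilon)\ge c\log(1/\varepsilon)\log^{n-1}J\qquad(0<\varepsilon\le1/J).$$
2. *For every sufficiently small $\sigma$, the initial basis and the proposals can be chosen so that every realization of the $\sigma$-perturbed run has*
$$N(\varepsilon)\ge c\log(1/\varepsilon)\log^{n-1}(1/\sigma)\qquad(0<\varepsilon\le\sigma).$$

*In both cases $M_0\le1$, and all test points lie within distance 1 of $z^*$.*

Taking $J=1/\varepsilon$ shows that the exponent in Corollary 11 cannot be lowered.

*Proof of Theorem 16* Use affine coordinates in which $z^*=0$ and $\nabla^2\phi(z^*)=2I$. A column $(z,z^*)$ then has $g=z$ and $s=\|z\|^2+O(\|z\|^3)$.

Choose $\tau\in(0,1)$ with $1-\tau^2>\theta$. Shrink the sequence of Proposition 15 by the factor $D^{-\kappa}$, and use its vertices as test points, always with $z'=z^*$. Below, $\ell_k$, $c_k$ and $R_k$ refer to the shrunken simplices, and exponents $O(1)$ do not depend on $\kappa$, $D$ or $k$.

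Regularity gives $\ell_k/2\le R_k\le D^{O(1)}\ell_k$. It also shows that barycentric coordinates are at most $D^{O(1)}$ in absolute value on the circumscribed ball. On that ball, the true reduced cost therefore differs from (11) by at most

$$D^{O(1)}\ell_k^3\le D^{O(1)-\kappa}R_k^2.$$

Fix $\kappa$ large, and let $o(1)$ refer to $D\to\infty$, uniformly in $k$. By concavity, the maximum of $\varrho_k(z,z^*)$ over $z$ is attained in the circumscribed ball, and equals $(1+o(1))R_k^2$. Moreover $\|w_k\|\le D^{O(1)}\ell_k=o(1)$. Since $Q=\{z^*\}$, the vertex $z^*$ minimizes $u_k^Tz'$. Consequently

$$M_k=(1+o(1))R_k^2,\qquad r_k\ge(1-\tau^2-o(1))R_k^2\ge\theta M_k.$$

The next simplex has the origin in its interior, so it is the outcome of the ratio test. Thus the sequence is a run, and $M_0$ and all test points are $o(1)$.

Consecutive simplices share a vertex, so their sizes differ by a factor of at most $D^\mu$. Each vertex of the $k$th simplex has norm at least $D^{-\mu}\ell_k$. In view of (4), there is a constant $\mu'$ such that

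$$M_{k+1}\le D^{\mu'}M_k,\qquad\gamma_k\ge D^{-\mu'}\,4^{-k/(c\log^{n-1}D)}.$$

Take $D=J^\eta$ with a fixed $\eta\in(0,1/(2\mu')]$. If $\gamma_k\le\varepsilon\le1/J$, then $4^{-k/(c\log^{n-1}D)}\le\sqrt\varepsilon$. This proves statement 1.

For statement 2, put $J=1/\sigma$ and propose the test points of the same run. Suppose that $M_j\le2R_j^2$ has held at all pivots $j<k$. Then each of them has moved the proposed point by at most $C\sigma R_j$, which is at most $\sigma D^{O(1)}$ times the norm of that point. So the vertices of the actual $k$th simplex are within $\sigma D^{O(1)}\ell_k$ of the planned ones. The errors do not accumulate, because the proposals are fixed in advance.

Since $\sigma=D^{-1/\eta}$, a sufficiently small $\eta$ keeps the origin in the interior and preserves the estimates above, up to factors $1+o(1)$. In particular $M_k\le2R_k^2$, and the next proposal is admissible. The statement follows by induction. □

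## 8 Discussion

Theorems 10 and 16 show where the logarithms come from. One factor counts reductions of the gap. The other $n-1$ come from nested recoveries from nearly singular bases, each of which can take on the order of $\log J$ steps of the level below.

Fábián (2020) stresses that inner approximation tolerates noise. For the simplex method, Theorem 13 shows that noise can even improve the order of convergence, and the noise level enters only through its logarithm. Our perturbation is a deliberate one, however. We do not claim that the errors of a particular gradient routine have the same effect.

The results concern fixed $n$, and the constants produced by the proofs grow rapidly with $n$. The lower bounds say nothing against the original column generation scheme, which retains its test points and reoptimizes over them. For $n\ge3$ they use the freedom allowed by rule (3) with $\theta<1$. We leave open whether exact pricing can also need on the order of $\log^n(1/\varepsilon)$ pivots in these dimensions.

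## A Technical proofs

*Proof of Proposition 15* For $n=1$, bisect the interval $[-1,2]$ repeatedly, keeping the half that contains $0$. The intervals are 2-regular and have sizes $2^{1-k}$.

Let $n\ge2$, and let $G_0,G_1,\dots$ be a $(\tau/2)$-sequence in $\mathbb R^{n-1}$ with the stated properties. Put $\delta=D^{-\kappa}$, where $\kappa$ is a large constant. Here $D^{O(1)}$ denotes a quantity between $D^{-C}$ and $D^C$, with $C$ independent of $\kappa$, $D$ and $k$. We replace each exchange of the sequence by at least $c\log D$ exchanges in $\mathbb R^n$.

**Lifting.** To each vertex $g$ of the sequence we assign a point $\hat g\in\mathbb R^n$, so that the vertices of any one $G_k$ satisfy

$$\hat g^T\hat g'=g^Tg'\quad(g\ne g'),\qquad\|\hat g\|^2=(1+\delta^2)\|g\|^2.\tag{12}$$

The prescribed $n\times n$ Gram matrices are positive definite, so $G_0$ can be lifted.

In passing from $G_k$ to $G_{k+1}$, the lifts of the $n-1$ retained vertices span a hyperplane through the origin. Condition (12) leaves two positions for the lift of the entering vertex, which are mirror images in this hyperplane. We choose the side opposite to the lift of the leaving vertex. Let $\hat G_k$ denote the lifted $(n-1)$-dimensional simplex.

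**The local picture.** Fix $k$, and scale so that $G_k$ has size 1. By regularity, the retained vertices $g_1,\dots,g_{n-1}$ form a matrix whose inverse has norm at most $D^{O(1)}$. By (12), the linear map $g_i\mapsto\hat g_i$ is within $\delta^2D^{O(1)}$ of an isometry.

We may therefore choose orthogonal coordinates in which the above hyperplane is $\mathbb R^{n-1}\times\{0\}$, and each $\hat g_i$ is within $\delta^2D^{O(1)}$ of $(g_i,0)$. We call the last coordinate the height.

Let $g$ be the leaving or the entering vertex. The horizontal part of $\hat g$ is determined by its inner products with the $\hat g_i$, so it is within $\delta^2D^{O(1)}$ of $g$. The squared height of $\hat g$ is

$$\min_{x\in\mathbb R^{n-1}}\Big\{\big\|g-\textstyle\sum x_ig_i\big\|^2+\delta^2\|g\|^2+\delta^2\sum x_i^2\|g_i\|^2\Big\}=\delta^2D^{O(1)}.$$

Say the leaving vertex has negative height and the entering one positive height. For large $\kappa$ we obtain two facts.

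- The circumcenters, circumradii and unit normals of $\hat G_k$ and $\hat G_{k+1}$ are within $\delta D^{O(1)}$ of those of $G_k\times\{0\}$ and $G_{k+1}\times\{0\}$.
- The vertical line through the origin meets $\hat G_k$ below the origin and $\hat G_{k+1}$ above it, at distances $\delta D^{O(1)}$. The barycentric coordinates of both crossing points are $D^{O(1)}$.

**The simplices.** Let $S_k=\operatorname{conv}(\hat G_k\cup\hat G_{k+1})$. This is a flat $n$-dimensional simplex. The origin lies between the two crossing points, so it is interior to $S_k$, with barycentric coordinates $D^{O(1)}$.

Let $\hat c_k$ and $\hat R_k$ be the circumcenter and circumradius of $\hat G_k$. The *axis* of $\hat G_k$ is the normal line through $\hat c_k$. For $x\ge1$, let $P_k(x)$ be the pyramid over $\hat G_k$ whose apex lies on the axis, on the side of the origin, at distance $x\hat R_k$ from $\hat c_k$.

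The origin is interior to $P_k(x)$. Indeed, its barycentric coordinate at the apex is $\delta D^{O(1)}/x$, and the others differ by at most $\delta D^{O(1)}$ from those of the crossing point. The circumcenter of $P_k(x)$ lies on the axis, at distance $\frac12(x-1/x)\hat R_k$ from $\hat c_k$ towards the apex. Its circumradius is $\frac12(x+1/x)\hat R_k$.

**The exchanges.** We pass from $P_k(1)$ to $P_{k+1}(1)$ in three stages.

(i) The pyramid $P_k(1)$ has circumcenter $\hat c_k$ and circumradius $\hat R_k$. The lift $\hat g$ of the entering vertex satisfies $\|\hat g-\hat c_k\|\le\tau\hat R_k$, because $(G_k)$ is a $(\tau/2)$-sequence. Replacing the apex by $\hat g$ gives $S_k$.

(ii) The point $\hat g$ has distance $t=\delta D^{O(1)}$ from the hyperplane of $\hat G_k$. The circumcenter of $S_k$ lies on the axis of $\hat G_k$, below that hyperplane, at distance

$$\frac{\hat R_k^2-\|\hat g-\hat c_k\|^2}{2t}=\delta^{-1}D^{O(1)}.$$

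Both facets are nearly horizontal. So this point is also below $\hat G_{k+1}$, that is, on the side of the origin, at distance $\delta^{-1}D^{O(1)}$. It lies on the axis of $\hat G_{k+1}$, being equidistant from its vertices. Exchanging the lift of the leaving vertex for this point gives $P_{k+1}(X)$, with $X=\delta^{-1}D^{O(1)}$. For large $\kappa$ we have $X\ge D$.

(iii) We now lower the apex. Put $X_i=\cot(\pi/2^{i+2})$, so that $X_0=1$ and $2<X_{i+1}/X_i<3$. Replacing the apex by the circumcenter leads from $P_{k+1}(X_{i+1})$ to $P_{k+1}(X_i)$.

If $x^2\ge2/\tau$, the exchange from $x$ to any $x'\ge1$ with $|x'-x/2|\le\tau x/4$ is allowed. Choose $j$, depending only on $\tau$, with $\big((2+\tau)/(2-\tau)\big)^j\ge3$. For large $D$, the values reachable from $X$ in $j$ such exchanges fill an interval whose endpoints have ratio at least 3. We can thus reach some $X_i\ge4^{-j}X$. From there, $i\ge c\log D$ exact exchanges lead to $P_{k+1}(1)$.

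**Regularity and size.** In the above scaling, every simplex used has diameter at most $\delta^{-1}D^{O(1)}$ and volume at least $\delta D^{O(1)}$. The barycentric coordinates of the origin are at least $\delta^2D^{O(1)}$. With $\kappa$ now fixed, these simplices are $D^{\mu_1}$-regular for some constant $\mu_1$, and their sizes are within a factor $D^{\mu_1}$ of the size of $G_k$.

Each exchange of $(G_k)$ has become at least $c\log D$ exchanges. The required bounds on the sizes follow from those in dimension $n-1$. □
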